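# Fairness under Fading Memory: Long-Run Age Optimality of Round-Robin among Blind Schedules over Reversible Markov Channels with Nonnegative Spectrum

Claude

*Autonomous unpublished manuscript*

***Abstract***—A blind scheduler sees no acknowledgments, ages or channel states. Round-robin is known to minimize the long-run average age of information (AoI) among such schedulers when packet errors are independent and identically distributed. We extend this result to channels with memory. Let all $I$ users have the same channel law: a stationary reversible Markov chain with nonnegative spectrum and an arbitrary state-dependent error rate. If the number $l$ of users served per slot divides $I$, clustered round-robin minimizes the long-run average AoI over all blind schedules. It simultaneously minimizes exponential, logarithmic and fractional-power age penalties. For every other $l$, its average AoI is within a factor $1+1/(2\alpha\lfloor\alpha\rfloor)$ of the optimum, where $\alpha=I/l$. It attains the optimal average AoI if $l$ divides $2I$, or if the error rate never exceeds $1/5$. Counterexamples show that neither reversibility nor the spectral condition can be dropped, and that exponential penalties need some restriction on $l$.

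***Index Terms***—Age of information, blind scheduling, round-robin, Markov fading, OFDMA.

## I. Introduction

The age of information [1] measures how stale the latest delivered update is. Scheduling for low AoI is well understood when delivery outcomes are observed. In symmetric networks with independent errors, for instance, serving the oldest user is optimal [2]. Many low-cost uplinks provide no feedback, however, and must follow a schedule fixed in advance.

Han, Zhu, Jiang, Sun and Schotten [3] studied this blind problem for OFDMA with independent and identically distributed (i.i.d.) packet error rates (PERs). Their main theorem has two parts. With equal initial ages, round-robin (RR) minimizes the expected mean age in every slot. With arbitrary initial ages, it minimizes the long-run average. A corollary extends the second part to clusters of $l$ users.

Other work without feedback also assumes independent errors. It includes uniform updating with energy harvesting [4], RR threshold policies for several sources [5], cyclic schedules for two heterogeneous sources [6], and open-loop blocklength selection for linear and exponential age [7].

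For time-correlated channels, age optimization has relied on acknowledgments or channel state information (CSI) [8], [9]. Reversibility appears in [10], where it fixes the sign of a correction term in the AoI of randomized policies with CSI. In [11], the deadline-violation risk of given open-loop schedules is bounded under bursty losses. We know of no earlier result that identifies the age-optimal blind schedule for a general class of channels with memory.

Memory changes the problem. With i.i.d. errors, the probability that a user has no success in a time window depends only on the number of its attempts there. With memory it depends on their positions, through a product of noncommuting operators. We show that the slot-by-slot optimality of [3] then becomes false. Long-run optimality survives, by a different argument.

Our contributions are as follows. *i)* When $l$ divides $I$, we prove that RR is long-run optimal over every reversible Markov channel with nonnegative spectrum, for a whole class of age penalties. The state space is arbitrary and the fading may be arbitrarily slow. The long-run part of [3, Theorem 1] is the case of $l=1$, no memory and linear penalty. *ii)* Over the same channels, we prove near-optimality in average AoI for every cluster size, and exact optimality under either of two additional conditions. *iii)* We give counterexamples that mark the limits of these statements.

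Sec. II sets up the model. Sec. III gives the main theorem and its limits, and Sec. IV treats arbitrary cluster sizes. Sec. V evaluates an example and Sec. VI concludes. The proofs are in the appendices, and Table I lists the main symbols.

**Table I. Main symbols**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $I$ | number of users | $P,\mu$ | channel kernel and stationary law |
| $l$ | cluster size | $\varepsilon(x)$ | PER in channel state $x$ |
| $\alpha=I/l$ | mean gap between attempts | $D$ | multiplication by $\varepsilon$ |
| $h_i(t)$ | age of user $i$, in slots | $f$ | age penalty |

## II. System Model

In each slot, exactly $l$ of the $I$ users send a fresh update. Let $a_i(t)\in\{0,1\}$ indicate an attempt by user $i$. The cluster size, the code and the sub-carrier assignment rule are fixed. They enter only through the PER function below.

User $i$ has a stationary Markov channel state $X_i(t)$, $t\in\mathbb Z$, on a standard Borel space $\mathcal X$, with kernel $P$ and stationary law $\mu$. Given this process, the outcomes $Z_i(t)\in\{0,1\}$ are independent, and $Z_i(t)=0$ with probability $\varepsilon(X_i(t))$. Here $\varepsilon:\mathcal X\to[0,1]$ is any measurable function. One example is a finite-blocklength PER averaged over a sub-carrier assignment that is redrawn independently in each slot. Different users may be arbitrarily dependent.

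The ages start from arbitrary integers $h_i(0)\ge1$ and evolve as
$$
h_i(t)=\begin{cases}1,&a_i(t)Z_i(t)=1,\\ h_i(t-1)+1,&\text{otherwise.}\end{cases}
$$
A schedule is *blind* if it is independent of all channel states and outcomes. It may be randomized and may depend on $(P,\mu,\varepsilon)$. Clustered round-robin, again written RR, serves users $(t-1)l+1,\dots,tl$ modulo $I$ in slot $t$.

Inner products and norms are those of $L^2(\mu)$, and $\mathbf 1$ is the constant function. We call the channel *positive reversible* if $P$ is self-adjoint with spectrum in $[0,1]$. The class includes:

- i.i.d. channels;
- Gilbert–Elliott channels whose two switching probabilities sum to at most one;
- reversible continuous-time chains sampled once per slot;
- Gauss–Markov fading $X(t+1)=cX(t)+\sqrt{1-c^2}\,N(t)$ with $0\le c\le1$, on any number of sub-carriers, since this kernel is the square of the reversible kernel with coefficient $\sqrt c$;
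- independent products and static mixtures of such channels.

For $\rho>0$ let $f_\rho(h)=1+\rho+\dots+\rho^{h-1}$. The class $\mathcal F$ consists of all penalties
$$
f=\int f_\rho\,\omega(d\rho),
$$
where $\omega$ is a finite positive measure on some bounded interval $(0,\rho_0]$. The subclass with $\rho_0=1$ is $\mathcal F_1$. It contains $h$ and $1-e^{-\theta h}$ for $\theta>0$. By their standard integral representations, it also contains $\log(1+h)$ and $h^s$ for $0<s<1$. The class $\mathcal F$ further contains $e^{\theta h}-1$.

The cost of a schedule $\pi$ is
$$
J^T_\pi(f)=\frac1{IT}\sum_{t=1}^T\sum_{i=1}^I\mathbb E f(h_i(t)).
$$
For RR it converges to a limit $J_{\rm RR}(f)\in[0,\infty]$ that does not depend on the initial ages (Appendix A). We say that *RR is optimal for $f$* if
$$
\liminf_{T\to\infty}J_\pi^T(f)\ge J_{\rm RR}(f)
$$
for every blind $\pi$ and all initial ages.

## III. Analyses: Optimal Blind Scheduling with Channel Memory

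### A. Optimality of Round-Robin

**Theorem 1.** *Let the channel be positive reversible and let $l$ divide $I$. Then RR is optimal for every $f\in\mathcal F$. In particular, the minimum long-run average AoI over all blind schedules is*
$$
\frac{\alpha+1}{2}+\alpha\sum_{k\ge1}\big\langle\mathbf 1,(DP^\alpha)^k\mathbf 1\big\rangle. \tag{1}
$$

The proof, in Appendix A, has three steps.

1. A logarithmic potential bounds the cost of each gap between attempts from below by a function of that gap's length alone.
2. Reversibility and the nonnegative spectrum make this function convex.
3. The potential can be chosen so that the resulting bound approaches the cost of RR.

The potential has the form of the Donsker–Varadhan functional [12], and the second step is in the spirit of reflection positivity [13]. The classical route to evenly spaced open-loop controls is multimodularity [14], [15], which we do not use.

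**Remark 1.** Suppose the users have different positive reversible channels, assigned to their labels by a uniformly random permutation hidden from the scheduler. Every label then sees the same static mixture, so Theorem 1 applies. This gives a precise form to the informal argument about unknown heterogeneity in [3, Sec. III-A].

### B. Limits of the Theorem

**Proposition 1.** *Let $l=1$ and $f(h)=h$.*

1. *For every finite, irreducible, aperiodic, reversible $P$ with a negative eigenvalue, there is a PER function for which RR is not optimal when $I=2$.*
2. *The same happens for some nonreversible $P$ whose only eigenvalues are $0$ and $1$.*
3. *For $I=5$ and initial ages one, there is a positive reversible two-state channel on which RR does not minimize $\sum_i\mathbb E h_i(15)$.*

The proof is in Appendix D. Together with Theorem 1, part 1 gives a characterization. A finite, irreducible, aperiodic, reversible chain makes RR with $l=1$ optimal in average AoI for all $I$ and all PER functions if and only if its spectrum is nonnegative. Part 3 shows that the slot-by-slot statement of [3] does not extend to our channels.

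## IV. Extension: Arbitrary Cluster Sizes

When $l$ does not divide $I$, RR interleaves gaps of lengths $\lfloor\alpha\rfloor$ and $\lceil\alpha\rceil$, and their order matters.

**Theorem 2.** *Let the channel be positive reversible and $1\le l\le I$.*

1. *For $f(h)=h$ and every blind $\pi$,*
$$
J_{\rm RR}(f)\le\Big(1+\frac1{2\alpha\lfloor\alpha\rfloor}\Big)\liminf_{T\to\infty}J^T_\pi(f).
$$
2. *If $l$ divides $2I$, RR is optimal for every $f\in\mathcal F_1$. If in addition $\mathcal X$ is finite, it is optimal for every $f\in\mathcal F$.*
3. *If $\|P^{1/2}DP^{1/2}\|\le1/5$, RR is optimal for every $f\in\mathcal F_1$. This holds in particular if $\varepsilon\le1/5$ in every state.*

Parts 1 and 2 are proved in Appendix B, and part 3 in Appendix C. The full conclusion of Theorem 1 cannot hold for every cluster size, as the next result shows (Appendix D).

**Proposition 2.** *For $I=13$ and $l=6$, there are a positive reversible six-state channel and a $\rho>1$ such that $J_{\rm RR}(f_\rho)=\infty$, while another periodic blind schedule has finite long-run cost.*

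## V. Numerical Evaluation

Consider a two-state channel that loses every packet in its bad state and none in its good state. Let $\bar\varepsilon$ be the probability of the bad state and $\lambda\in[0,1)$ the second eigenvalue. Then (1) becomes
$$
\frac{\alpha+1}2+\frac{\alpha\bar\varepsilon}{(1-\bar\varepsilon)(1-\lambda^\alpha)}.
$$
For $\alpha=10$ and $\bar\varepsilon=0.1$, this equals $6.61$, $7.21$ and $17.12$ slots at $\lambda=0$, $0.9$ and $0.99$. By Theorem 1, no blind schedule can recover any of the loss caused by memory. For noninteger $\alpha\ge10$, Theorem 2 places RR within $0.5\%$ of the optimum.

## VI. Conclusion

Over positive reversible channels, RR is long-run optimal among blind schedules for all penalties in $\mathcal F$ whenever $l$ divides $I$. For average AoI, it satisfies the bound of Theorem 2(1) at every cluster size. We have not settled whether it is exactly optimal for average AoI at every cluster size over all such channels. For i.i.d. errors, that statement is [3, Corollary 1].

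## Appendix A: Proof of Theorem 1

*Convergence for RR.* Let $h^*(t)\in\mathbb N\cup\{\infty\}$ be a user's age when RR has run since time $-\infty$. Its law is periodic in $t$. Define $J_{\rm RR}(f)$ as the period average of $\mathbb Ef(h^*(t))$, with $f(\infty)=\sup f$.

The actual age $h(t)$ equals $h^*(t)$ if $h^*(t)\le t$, and equals $h(0)+t$ otherwise. Hence $h(t)\ge\min(h^*(t),t)$, and monotone convergence gives $\liminf J^T_{\rm RR}\ge J_{\rm RR}$. On the event $t<h^*(t)<\infty$ we have $f(h(t))\le(1+\rho_0)^{h(0)}f(h^*(t))$. Elsewhere $f(h(t))\le f(h^*(t))$. If $J_{\rm RR}<\infty$, dominated convergence gives the matching upper limit.

*Reductions.* By Fatou's lemma it suffices to treat $f=f_\rho$. Lowering initial ages, lowering $\varepsilon$ and adding attempts can only lower the cost. For lower bounds we may therefore set $h_i(0)=1$ and give every user an attempt in slot 1. Our finite-horizon bounds are uniform over deterministic schedules, so they also hold for randomized ones.

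*Gap decomposition.* Fix a user and a deterministic schedule. Put $Q=\rho P$ and
$$
p_t(x)=\mathbb E[f(h(t-1))\mid X(t)=x].
$$
Since $f(h+1)=1+\rho f(h)$ and the chain is reversible,
$$
p_1=\mathbf 1,\qquad p_{t+1}=\mathbf 1+QD^{a(t)}p_t .
$$
Suppose an attempt is made when $p_t=p$, and the next one follows $g$ slots later. The value at the next attempt and the total cost of these $g$ slots are
$$
U_gp=f(g)\mathbf 1+Q^g(\varepsilon p),\qquad C_g(p)=\sum_{s=1}^gf(s)+\rho f(g)\langle\varepsilon,p\rangle .
$$
Let the attempts be $1=t_1<\dots<t_N\le T$, and put $t_{N+1}=T+1$ and $g_j=t_{j+1}-t_j$. The user's total cost is $S=\sum_jC_{g_j}(p_{t_j})$. Writing $N_i$ for the value of $N$ for user $i$, we have
$$
\sum_jg_j=T,\qquad lT\le\sum_iN_i\le lT+I. \tag{2}
$$

Let $\mathcal P$ be the set of positive measurable functions that are bounded and bounded away from zero. For $r\in\mathcal P$, put $d\nu=\varepsilon r\,d\mu$ and
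$$
L(g)=\inf_{p\in\mathcal P}\Big\{\frac{C_g(p)}\rho+\int\log\frac{U_gp}{p}\,d\nu\Big\},\qquad g=1,2,\dots
$$

**Lemma 1.**

1. *The sequence $L$ is finite and convex.*
2. *If $w\in\mathcal P$ satisfies $w\cdot U_gw=r$, then $w$ attains the infimum in $L(g)$.*
3. *If $L(g)\ge a+bg$ for all $g$, then $\liminf_T J^T_\pi(f)\ge\rho(a/\alpha+b)$ for every blind $\pi$.*

*Proof.* Define the symmetric function
$$
\Phi_g(y,v)=\frac1\rho\sum_{s=1}^gf(s)+f(g)\langle\mathbf 1,y+v\rangle+\langle y,Q^gv\rangle,
$$
and let
$$
\Lambda(g)=\inf_{p,q\in\mathcal P}\Big\{\Phi_g(\varepsilon p,\varepsilon q)-\int\log(pq)\,d\nu\Big\}. \tag{3}
$$
This is finite, because $f(g)\ge1$ and $p-r\log p$ is bounded below uniformly in $p>0$. Note that
$$
\Phi_g(\varepsilon p,\varepsilon q)=C_g(p)/\rho+\langle\varepsilon q,U_gp\rangle.
$$
Pointwise minimization in (3) gives $q=r/U_gp$. Therefore $\Lambda(g)=L(g)+\int(1-\log r)\,d\nu$, and it suffices to study $\Lambda$.

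1) The measure $\mu(dx)P^g(x,dx')$ is symmetric. The inequality of arithmetic and geometric means thus gives $\Phi_g(y,v)\ge\Phi_g(\sqrt{yv},\sqrt{yv})$ for $y,v\ge0$. So the infimum in (3) may be restricted to $p=q$.

Using $Q\mathbf 1=\rho\mathbf 1$ and $f(g+1)=f(g)+\rho^g=1+\rho f(g)$, one checks that
$$
\Phi_{g+1}(y,v)=\Phi_g(y,\mathbf 1+Qv)+\langle\mathbf 1,v\rangle+1/\rho .
$$
For $g\ge2$, this identity and symmetry reduce all three terms below to index $g-1$. With $d=y-\mathbf 1-Qv$ we obtain
$$
\Phi_{g-1}(y,y)+\Phi_{g+1}(v,v)-2\Phi_g(y,v)=\langle d,Q^{g-1}d\rangle\ge0 .
$$
Take $y=\varepsilon p$ and $v=\varepsilon q$. The objectives in (3) at index $g-1$ and $(p,p)$, and at index $g+1$ and $(q,q)$, then sum to at least twice the objective at index $g$ and $(p,q)$. Hence $\Lambda(g-1)+\Lambda(g+1)\ge2\Lambda(g)$.

2) Write $p=q=w\zeta$. The bounds $\zeta\ge1+\log\zeta$ and $\zeta(x)\zeta(x')\ge1+\log\zeta(x)+\log\zeta(x')$ give
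$$
\Phi_g(\varepsilon w\zeta,\varepsilon w\zeta)-\Phi_g(\varepsilon w,\varepsilon w)\ge2\langle\varepsilon w\log\zeta,U_gw\rangle=2\int\log\zeta\,d\nu .
$$
So $(w,w)$ attains the infimum in (3), and $w$ attains that in $L(g)$.

3) Sum the definition of $L$ over a user's gaps. The logarithms telescope:
$$
S/\rho+\int\log p_{T+1}\,d\nu\ge aN+bT.
$$
We have $p_{T+1}\ge1$ and $\langle\mathbf 1,p_{T+1}\rangle\le S$. By Jensen's inequality, the integral is at most $\|r\|_\infty\log S$. For any $\eta>0$ this is at most $\eta S+c_\eta$, with $c_\eta$ independent of the schedule. Summing over users and using (2) gives
$$
(1/\rho+\eta)J_\pi^T(f)\ge a/\alpha+b-O(1/T).
$$
Let $T\to\infty$ and then $\eta\to0$. ∎

*Proof of Theorem 1.* Here $\alpha$ is an integer. Let $w_1=\mathbf 1$ and $w_{n+1}=U_\alpha w_n$. These functions lie in $\mathcal P$. They increase with $n$, because $U_\alpha$ is monotone and $w_2\ge w_1$.

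Choose $r=w_nw_{n+1}$. Lemma 1(2) gives $L(\alpha)\ge C_\alpha(w_n)/\rho$. By convexity, $L$ has a supporting line at $\alpha$, so Lemma 1(3) yields
$$
\liminf_TJ^T_\pi(f)\ge C_\alpha(w_n)/\alpha .
$$
The right side is the mean cost of the first user in the $n$th RR cycle. It increases to $J_{\rm RR}(f)$, whether or not that value is finite.

Finally, $\langle\mathbf 1,(DP^\alpha)^k\mathbf 1\rangle$ is the probability that the last $k$ attempts all failed. Each further failed attempt adds $\alpha$ to the age, which gives (1). ∎

## Appendix B: Proof of Theorem 2, Parts 1 and 2

*Proof of part 1.* Take $\rho=1$. We may assume $\sup\varepsilon<1$: replace $\varepsilon$ by $\theta\varepsilon$, and let $\theta\uparrow1$ using monotone convergence for $J_{\rm RR}$.

Put $\tau(z)=(1-z)/(1+z)$. For real $s>0$ define
$$
H_s=\tau(D)+\tau(P^s),\qquad\Gamma(s)=\langle\mathbf 1,H_s^{-1}\mathbf 1\rangle .
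$$
The factorization $H_s=2(1+D)^{-1}(1-DP^s)(1+P^s)^{-1}$ and $P^s\mathbf 1=\mathbf 1$ give
$$
\Gamma(s)=1+2\sum_{k\ge1}\langle\mathbf 1,(DP^s)^k\mathbf 1\rangle=1+2\langle\sqrt\varepsilon,(1-Y_s)^{-1}\sqrt\varepsilon\rangle, \tag{4}
$$
where $Y_s=D^{1/2}P^sD^{1/2}$.

*Lower bound for all schedules.* For $0\le z\le1$,
$$
(y-\phi)^2-(zy-\phi)^2+\tau(z)\phi^2=\tau(z)\big((1+z)y-\phi\big)^2\ge0.
$$
By the spectral theorem, every self-adjoint $M$ with spectrum in $[0,1]$ therefore satisfies
$$
\|My-\phi\|^2\le\|y-\phi\|^2+\langle\phi,\tau(M)\phi\rangle.
$$
Apply this with $M=P^g$ and then $M=D$ in the identity
$$
2C_g(p)=g+2g\langle\mathbf 1,\phi\rangle+\|U_gp-\phi\|^2-\|P^gDp-\phi\|^2 .
$$
With $\Psi(s)=s+2s\langle\mathbf 1,\phi\rangle-\langle\phi,H_s\phi\rangle$, we get
$$
2C_g(p)\ge\Psi(g)+\|U_gp-\phi\|^2-\|p-\phi\|^2 .
$$
The function $\Psi$ is convex. Indeed, $\tau(z^s)=\tanh(sx)$ with $x=-\frac12\log z\in[0,\infty]$, which is concave in $s>0$. Choose $\phi=\alpha H_\alpha^{-1}\mathbf 1$, use a supporting line of $\Psi$ at $\alpha$, and sum over gaps and users with (2). This gives
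$$
\liminf_TJ^T_\pi\ge\frac{\Psi(\alpha)}{2\alpha}=\frac{1+\alpha\Gamma(\alpha)}2 . \tag{5}
$$

*Upper bound for RR.* Put $y=\sqrt\varepsilon\,p$, so that $\sqrt\varepsilon\,U_gp=g\sqrt\varepsilon+Y_gy$. Then
$$
\begin{aligned}
&C_g(p)+\tfrac12\|\sqrt\varepsilon\,U_gp\|^2-\tfrac12\|y\|^2\\
&\quad=\tfrac12g(g+1)+\tfrac12g^2\|\sqrt\varepsilon\|^2+g\langle(1+Y_g)\sqrt\varepsilon,y\rangle-\tfrac12\langle y,(1-Y_g^2)y\rangle .
\end{aligned}
$$
By (4), the maximum of the right side over $y$ is $(g+g^2\Gamma(g))/2$. Sum over a period of two-sided RR, where the norms on the left telescope. If $G$ is a uniformly chosen gap of RR, then
$$
J_{\rm RR}\le\frac12+\frac{\mathbb E[G^2\Gamma(G)]}{2\alpha}. \tag{6}
$$

*Comparison.* Let $n=\lfloor\alpha\rfloor$ and $K=1+1/(2n\alpha)$. We have $G\in\{n,n+1\}$, $\mathbb EG=\alpha$ and $\operatorname{Var}G\le1/4$. For $x>0$ and $s\ge n$,
$$
\frac{d^2}{ds^2}\big(s^2\coth sx\big)\le2\coth(sx)\Big(1+\frac{s^2x^2}{\sinh^2sx}\Big)\le4\coth nx\le\frac{4\alpha}n\coth\alpha x .
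$$
The last step holds because $s\coth sx$ increases in $s$. Taylor's formula now gives
$$
\mathbb E[G^2\coth Gx]\le K\alpha^2\coth\alpha x,\qquad\mathbb EG^2\le K\alpha^2. \tag{7}
$$
Let $\phi_0=H_\alpha^{-1}\mathbf 1$. In $\Gamma(s)=\sup_\psi\{2\langle\mathbf 1,\psi\rangle-\langle\psi,H_s\psi\rangle\}$, substitute $\mathbf 1=\tau(D)\phi_0+\tau(P^\alpha)\phi_0$ and maximize the two parts separately:
$$
\Gamma(s)\le\langle\phi_0,\tau(D)\phi_0\rangle+\Big\langle\phi_0,\frac{\tau(P^\alpha)^2}{\tau(P^s)}\phi_0\Big\rangle .
$$
The quotient is defined spectrally, with value zero at the point $1$. By (7), $\mathbb E[G^2\Gamma(G)]\le K\alpha^2\Gamma(\alpha)$. Combining this with (5) and (6) proves part 1. ∎

*Proof of part 2.* By Theorem 1 we may assume $\alpha=g+\frac12$ for an integer $g\ge1$. The gaps of RR then alternate between $g$ and $g+1$. Let $w$ and $w'$ be the values of $p_t$ under two-sided RR at the start of these gaps, so that $U_gw=w'$ and $U_{g+1}w'=w$.

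Suppose first that both are bounded, and take $r=ww'$. Lemma 1(2) applies at both gap lengths, and the logarithms cancel:
$$
L(g)+L(g+1)=\big(C_g(w)+C_{g+1}(w')\big)/\rho=2\alpha J_{\rm RR}/\rho .
$$
The line through the values of $L$ at $g$ and $g+1$ supports this convex sequence. Lemma 1(3) then proves optimality.

In general, replace $\varepsilon$ by $\theta\varepsilon$ and let $J(\theta)$ be the cost of RR. Whenever $\theta\le1$ and the corresponding $w,w'$ are bounded, $J(\theta)$ is a lower bound for all blind schedules on the original channel. If $\rho\le1$, boundedness holds for every $\theta<1$, and we let $\theta\uparrow1$.

If $\mathcal X$ is finite, discard the states of zero mass. Boundedness then holds whenever $J(\theta)<\infty$. The function $J(\theta)$ is a power series with nonnegative coefficients. It is rational, since the periodic schedule makes it a finite sum of matrix geometric series. If its radius of convergence exceeds one, take $\theta=1$. Otherwise that radius is a pole by Pringsheim's theorem. Then $J(\theta)$ increases to infinity below it, and every blind schedule has infinite long-run cost. ∎

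## Appendix C: Proof of Theorem 2, Part 3

The proof uses a subaction, a standard device of ergodic optimization [16], and the Euclidean recoding of mechanical words [17, Ch. 2].

Call a binary sequence *mechanical* if it is a shift of $(\lfloor(t+1)s\rfloor-\lfloor ts\rfloor)_{t\in\mathbb Z}$ for some rational $s\in[0,1]$. Every user's RR pattern is mechanical with $s=l/I$. We use the standard fact that this class, on letters $A,B$, is preserved by exchanging the letters and by the substitution $A\mapsto AB$, $B\mapsto B$.

The case $l=I$ is trivial, so let $l<I$. We may assume $\rho<1$, since $f_\rho\uparrow f_1$ as $\rho\uparrow1$.

We may also assume that $P$ and $D$ are invertible. To see this, replace $P$ by $(1-\delta)P+\delta$ and $\varepsilon$ by $(1-\delta)\varepsilon+\delta$. The probability of no success in $k$ given consecutive slots changes by at most $2k\delta$, so all costs change by $O(\delta)$, uniformly in the schedule. For small $\delta$ we retain $\rho\|P^{1/2}DP^{1/2}\|\le1/5$ and $\langle\mathbf 1,\varepsilon\rangle<1$.

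Define affine maps
$$
F_a(u)=\mathbf 1+\rho P^{1/2}D^aP^{1/2}u,\qquad a\in\{0,1\}.
$$
For a two-sided binary sequence $\xi$, put
$$
u(\xi)=\lim_nF_{\xi_0}\circ\dots\circ F_{\xi_{-n}}(0),\qquad v(\xi)=\lim_nF_{\xi_1}\circ\dots\circ F_{\xi_n}(0). \tag{8}
$$
The continuous function $c(\xi)=\langle\mathbf 1,u(\xi)\rangle$ is the expected penalty at time zero under the pattern $\xi$. The part of the pattern more than $t$ slots in the past affects it by $O(\rho^t)$.

Let $\beta(s)$ be the minimum of $\int c\,dm$ over shift-invariant probability measures $m$ with $m(\xi_0=1)=s$. For any blind schedule, average the laws of its shifted patterns over users and time. Every weak limit is such a measure with $s=l/I$. Hence $\liminf_TJ^T_\pi\ge\beta(l/I)$. It remains to show that a minimizing measure $m$ is supported on mechanical sequences.

**Lemma 2.** *All $\xi,\eta$ in the support of $m$ satisfy*
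$$
\langle u(\xi)-u(\eta),\,v(\xi)-v(\eta)\rangle\le0. \tag{9}
$$

*Proof.* The function $\beta$ is convex. Let $\lambda_0+\lambda_1s$ support it at $l/I$. For $\|u\|\le1/(1-\rho)$ and a finite word $w$ of length $n$, set $u_0=u$, $u_t=F_{w_t}(u_{t-1})$ and
$$
E(u,w)=\sum_{t=1}^n\big(\langle\mathbf 1,u_{t-1}\rangle-\lambda_0-\lambda_1w_t\big).
$$
This is Lipschitz in $u$ with constant $1/(1-\rho)$. It is nonnegative when $u$ is the state of the periodic sequence generated by $w$. Thus $V(u)=\inf_wE(u,w)$ is finite and Lipschitz. Concatenating words gives
$$
V(u)\le E(u,w)+V(u_n). \tag{10}
$$
For $u=u(\xi)$ and $w=\xi_1$, the slack in (10) is continuous, nonnegative and of $m$-mean zero. So (10) is an equality along every sequence in the support.

Apply (10) with $w=\xi_1\cdots\xi_n$ to both $u(\eta)$ and $u(\xi)$, subtract, and let $n\to\infty$. This gives
$$
V(u(\eta))-V(u(\xi))\le\langle u(\eta)-u(\xi),v(\xi)\rangle .
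$$
Adding the same inequality with $\xi$ and $\eta$ exchanged proves (9). ∎

Call a pair $(A,B)$ of affine maps *good* if:

- their linear parts $A_0,B_0$ are self-adjoint with spectra in $(0,1)$;
- at least one of $A_0,B_0$ has norm at most $1/5$;
- $A$ and $B$ have no common fixed point.

The pair $(F_1,F_0)$ is good. Indeed, the fixed point of $F_0$ is constant, and $F_1$ fixes it only if $\langle\mathbf 1,\varepsilon\rangle=1$.

For any good pair, define $u$ and $v$ on $\{A,B\}^{\mathbb Z}$ as in (8). Call a closed shift-invariant set *monotone* if (9) holds on it.

**Lemma 3.** *For a good pair, the factors $AA$ and $BB$ cannot both occur in a monotone set.*

*Proof.* By symmetry let $\|A_0\|\le1/5$. Suppose both factors occur. Let $R\in[2,\infty]$ be the supremum of the lengths of runs of $B$, and put $k=\lfloor R/2\rfloor$ and $k'=\lceil R/2\rceil$. If $R=\infty$, take $k=k'=\infty$ and read $B^\infty$ as the constant map to the fixed point of $B$.

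Set $\bar B=(B^k+B^{k'})/2$ and $\hat B=(B^{k'}-B^k)/2$. Let $x^*$ be the fixed point of $A\circ\bar B$, and let $e=Bx^*-x^*$. Then $e\ne0$, because $A$ and $B$ have no common fixed point. With $S_s=\sum_{0\le j<s}B_0^j$ and $\bar S=(S_k+S_{k'})/2$, we have
$$
B^sx^*=x^*+S_se,\qquad d:=\bar Bx^*-x^*=\bar Se\ne0 .
$$
As functions of $B_0$, we have $0\le S_s\le2\bar S$ for $0\le s\le R$. Since $k\ge1$, we also have $0\le(S_{k'}-S_k)/2\le\bar S/3$. Hence
$$
\|B^sx^*-\bar Bx^*\|\le\|d\|,\qquad\|\hat Bx^*\|\le\|d\|/3 .
$$

Let $\mathcal U$ be the bounded set of all $u(\xi)$ with $\xi_0=A$ and all $v(\xi)$ with $\xi_1=A$, for $\xi$ in the monotone set. Every $x\in\mathcal U$ equals $AB^sx'$ for some $x'\in\mathcal U$ and $0\le s\le R$. So $\Delta=\sup_{x\in\mathcal U}\|x-x^*\|$ satisfies $\Delta\le(\Delta+\|d\|)/5$. That is, $\Delta\le\|d\|/4$.

Let $x_0,y_0\in\mathcal U$ be the values of $u,v$ in the middle of a factor $AA$. Cuts inside a longest run of $B$ give the values $(B^kx,B^{k'}y)$ and $(B^{k'}x,B^ky)$ for some $x,y\in\mathcal U$. If $R=\infty$, the constant sequence $B$ belongs to the closed set and supplies these values. Apply (9) to each of these two cuts against the cut in $AA$, and average:
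$$
\langle\bar Bx-x_0,\bar By-y_0\rangle\le\langle\hat Bx,\hat By\rangle\le\Big(\frac13+\frac18\Big)^2\|d\|^2<\frac{\|d\|^2}4 .
$$
On the other hand, $\bar Bx-x_0=d+z$ and $\bar By-y_0=d+z'$ with $\|z\|,\|z'\|\le2\Delta\le\|d\|/2$. Therefore
$$
2\langle d+z,d+z'\rangle=\|d+z+z'\|^2+\|d\|^2-\|z\|^2-\|z'\|^2\ge\|d\|^2/2,
$$
a contradiction. ∎

*Completion of the proof.* We claim that an invariant measure with rational letter frequencies, whose support is monotone for a good pair, is supported on mechanical sequences. Let the frequencies of $A$ and $B$ have ratio $i:j$ in lowest terms, and use induction on $i+j$. The case $ij=0$ is immediate.

Otherwise, by Lemma 3 and symmetry, assume that $AA$ does not occur. Let $z$ be the fixed point of $B$, and put
$$
B^{1/2}u=z+B_0^{1/2}(u-z),\qquad A'=B^{1/2}\circ A\circ B^{1/2}.
$$
The pair $(A',B)$ is good. The linear part of $A'$ is positive and invertible, with norm at most $\|A_0\|$. Also, $A'z=z$ would imply $Az=z$, since $B^{1/2}$ is injective.

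Cut every sequence at the midpoints of its letters $B$. The pieces are $A'$ and $B$. At such a cut the new states are $B^{1/2}u$ and $B^{1/2}v$, where $u$ is the forward state before that letter and $v$ is the backward state after it. Write $\delta u,\delta v$ for the differences between two such cuts. Since
$$
\langle B_0^{1/2}\delta u,B_0^{1/2}\delta v\rangle=\langle\delta u,B_0\,\delta v\rangle,
$$
inequality (9) for the new cuts is inequality (9) for the old cuts just before those letters.

Conditioning on $\xi_1=B$ and recoding thus gives an invariant measure with monotone support and frequency ratio $i:(j-i)$. By induction its sequences are mechanical. The original sequences are shifts of their images under $A'\mapsto AB$, $B\mapsto B$, so they are mechanical too.

Applying the claim to $m$ gives $\beta(l/I)=J_{\rm RR}(f_\rho)$. ∎

## Appendix D: Proofs of Propositions 1 and 2

*Proof of Proposition 1, parts 1 and 2.* Let $P$ be finite, irreducible and aperiodic. Take $\phi$ with mean zero and $|\phi|\le1$. Put $R(k)=\mathbb E[\phi(X(0))\phi(X(k))]$ and $\varepsilon=1-\delta(1+\phi)$ for small $\delta>0$. We compare RR with the periodic service order $1,1,2,2$. The users' patterns are shifts of $1010$ and $1100$, respectively.

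For either pattern, the periodic conditional mean ages solve
$$
p_{t+1}=\mathbf 1+P^*\big[(1-\delta a(t)(1+\phi))p_t\big],
$$
where $P^*$ is the adjoint of $P$. They are finite, because the matrix for one period is entrywise at most the irreducible stochastic matrix $(P^*)^4$ and differs from it.

Write $p_t=m_t\mathbf 1+q_t$ with $q_t$ of mean zero. Then
$$
m_{t+1}-m_t=1-\delta a(t)\big(m_t+\langle\phi,q_t\rangle\big). \tag{11}
$$
Summing over a period shows that $m_t+\langle\phi,q_t\rangle$ averages to $2/\delta$ over the attempt slots. Geometric mixing gives $\|q_t\|=O(\delta\max_sm_s)$, and (11) gives $m_{t+1}-m_t=O(1+\delta\max_sm_s)$. Hence $m_t=2/\delta+O(1)$ and $q_t=O(1)$. Substituting back,
$$
m_{t+1}-m_t=1-2a(t)+O(\delta),\qquad\langle\phi,q_t\rangle=-2\sum_{k\ge1}a(t-k)R(k)+O(\delta).
$$
For both patterns, the first relation puts the time average of $m_t$ at $1/2+O(\delta)$ below its average over attempt slots. So the average AoI of $1100$ minus that of RR is
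$$
\sum_{j\ge0}\big[R(4j+1)-2R(4j+2)+R(4j+3)\big]+O(\delta).
$$

For part 1, let $\phi$ be an eigenfunction with eigenvalue $\lambda\in(-1,0)$. The sum equals $\|\phi\|^2\lambda(1-\lambda)^2/(1-\lambda^4)<0$.

For part 2, let $X(t)=(s_{t-2},s_{t-1},s_t)$ for independent uniform signs $s_t$, and let $\phi=(s_{t-2}+s_t)/2$. Since $P^3$ has rank one, the eigenvalues are $0$ and $1$. We have $R(2)=1/4$ and $R(k)=0$ for all other $k\ge1$, so the sum equals $-1/2$. ∎

*Proof of Proposition 1, part 3.* Take a symmetric two-state chain with second eigenvalue $\lambda\in(0,1)$ and PERs $0$ and $\delta$. A user served in slots $t_1<t_2<t_3\le15$ has
$$
\mathbb Eh(15)=16-t_3+\frac\delta2(t_3-t_2)+\frac{\delta^2}4(t_2-t_1)(1+\lambda^{t_3-t_2})+O(\delta^3).
$$
Consider schedules that serve each user once in each block of five slots. Up to $O(\delta^3)$, their total ages differ only through $\frac{\delta^2}4W(\lambda)$, where $W(\lambda)$ is the sum over users of $(t_2-t_1)\lambda^{t_3-t_2}$.

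For RR, $W(1)=25$ and $W'(1)=125$. Now serve user $i$ in slots $i$, $5+\sigma(i)$ and $10+\sigma^2(i)$, where $\sigma$ is the cycle $1\to2\to4\to5\to3\to1$. Its successive displacements are $1,2,1,-2,-2$. Hence $W(1)=25$ and
$$
W'(1)=125+(2+2-2+4-2)=129.
$$
This schedule beats RR for $\lambda$ slightly below one and then $\delta$ small enough. ∎

*Proof of Proposition 2.* Let $\mathcal X=\{0,\dots,5\}$ and $\varepsilon(x)=x\bmod2$. Fix $b>6^{13}$ and the scores
$$
(s(0),\dots,s(5))=(13,-5,0,-1,0,0).
$$
Let $M$ be tridiagonal with diagonal entries $2$ and off-diagonal entries $1$, except that $M_{01}=M_{10}=b^{-13/2}$. It is symmetric and diagonally dominant, hence positive semidefinite. Put
$$
V=\operatorname{diag}\big(b^{\,s(x)-200\varepsilon(x)}\big),\qquad K=VM .
$$
Let $K\psi=\gamma\psi$ be the Perron eigenpair, and define $P_{xy}=K_{xy}\psi_y/(\gamma\psi_x)$. This kernel is reversible for $\mu_x\propto\psi_x^2/V_{xx}$. It is similar to $V^{1/2}MV^{1/2}/\gamma$, so its spectrum is nonnegative.

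For a pattern $a$ of period 13 with six attempts, let $\varrho(a)$ be the spectral radius of $\prod_{t=1}^{13}D^{a(t)}K$. The $n$th root of the probability of no success in $n$ periods tends to $\varrho(a)/\gamma^{13}$.

The entries of this product are sums over paths $x_1,\dots,x_{14}$ that move by at most one per step and are odd at every attempt. Such a path has weight $c\,b^{\Sigma-1200}$, where $1\le c\le2^{13}$ and
$$
\Sigma=\sum_{t=1}^{13}s(x_t)-\frac{13}2\,\#\{\text{moves between }0\text{ and }1\}-200\,\#\{\text{idle slots in odd states}\}.
$$

The RR pattern is a shift of $0010101010101$. The closed path
$$
0,0,1,2,3,4,5,4,5,4,3,2,1,0
$$
has $\Sigma=1$. Therefore $\varrho(\mathrm{RR})\ge b^{1-1200}$.

Now take $a'=1001101001010$. The rows of the product at even states vanish, so only paths with $x_1$ and $x_{14}$ odd matter for the spectral radius. We claim that all of them have $\Sigma\le0$.

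An idle slot in an odd state gives $\Sigma\le169-200$, so assume there is none. Net of the moves in and out, a one-slot stay in state 0 contributes zero, and a two-slot stay contributes 13. No other state has positive score. Two-slot stays are possible only in slots 2–3 and 8–9.

- A stay in slots 2–3 only forces $x_1=x_4=x_5=1$, so $\Sigma\le13-15$.
- A stay in slots 8–9 only forces $x_7=x_{10}=1$ and $x_4,x_5,x_{12}\in\{1,3\}$, so $\Sigma\le13-10-3$.
- Both stays force $x_1=x_4=x_5=x_7=x_{10}=1$ and $x_{12}\in\{1,3\}$, so $\Sigma\le26-25-1$.

This proves the claim. At most $3^{13}$ paths leave each state, so
$$
\varrho(a')\le6^{13}b^{-1200}<\varrho(\mathrm{RR}).
$$
Give the 13 users the 13 cyclic shifts of $a'$. Exactly six users then transmit in each slot. Choose $\rho$ with
$$
\varrho(a')/\gamma^{13}<\rho^{-13}<\varrho(\mathrm{RR})/\gamma^{13}\le1 .
$$
Since $\mathbb Ef_\rho(h)=\sum_{k\ge0}\rho^k\Pr(h>k)$, the long-run cost is finite for this schedule and infinite for RR. ∎
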